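# Hybrid Voltage Control Under Limited Model Accuracy: A Cube-Root Law for Linearized Radial Feeders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hybrid voltage control (HVC) design of Liu, Shi, and Zhu replaces load information by voltage feedback, so the only network data it stores are line reactances. This paper determines how accurate those data must be. We use the linearized single-phase model of an $N$-bus radial feeder with known topology and reactive power limits. Each stored reactance may be wrong by a factor of up to $\exp(\delta)$. If $\delta N^{1/3}\le 1/20$, the voltage mismatch at the HVC equilibrium is within a factor $1+O(\delta^2N^{2/3})$ of the optimum. No time-invariant controller, judged by its worst equilibrium, improves this worst-case order, even with unlimited communication and memory. For larger $\delta\le1$, every such controller can be forced to lose a factor $\Omega((\delta^3N)^{1/4})$, and HVC itself can lose $\exp(\Omega(\delta^3N))/O(N)$. The lower bounds use feeders in which most buses have no reactive power headroom.

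## I. Introduction

Inverters can regulate feeder voltages by adjusting their reactive power (VAR) outputs. Local feedback does so without communication, but under VAR limits it minimizes only a weighted surrogate of the voltage mismatch [2]. A broad class of local rules can also fail to reach a feasible voltage profile [3]. The HVC design [1] therefore adds an offset computed from neighboring measurements. Its convergence to the optimum is proved for an exact model, and its voltage feedback is argued to provide robustness when the model is wrong.

Later evidence for related controllers supports that view. The distributed designs in [4], [5] were simulated with modeling errors, and the experiment in [6] succeeded with a very crude sensitivity matrix. Online learning can bound the number of voltage violations on an unknown grid [7], which is a different goal from optimality. The closest theory is that of Colombino, Simpson-Porco, and Bernstein [8]. They describe the equilibria of approximate gradient feedback by a variational inequality. Assuming strong monotonicity, they prove uniqueness, convergence, and an error bound inversely proportional to the monotonicity constant. These works do not determine the model accuracy that a feeder of a given size requires.

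The present paper shows that this accuracy is of order $N^{-1/3}$ for the HVC objective on linearized radial feeders. There are three contributions.

First, the HVC equilibrium is unique for reactance errors of any size, and suitable bus-dependent step-sizes reach it (Theorem 1). Its approximation ratio is at most $1+175\delta^2N^{2/3}$ when $\delta N^{1/3}\le1/20$ (Theorem 2). Neither result assumes monotonicity, and the ratio involves no condition number.

Second, we prove a matching worst-case lower bound for the equilibria of arbitrary time-invariant controllers (Theorem 3). Thus a worst-case ratio tending to one is attainable if and only if $\delta=o(N^{-1/3})$, and HVC attains it.

Third, we construct feeders on which the HVC equilibrium is exponentially worse than providing no VAR support, although all communication and measurements are perfect (Theorem 4).

Section II sets up the problem. Section III proves the guarantees, Section IV gives the worst-case feeders, and Section V concludes.

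## II. System Modeling and Problem Statement

Consider a tree of depth $D$ on buses $\{0,\dots,N\}$, rooted at the substation $0$. Line $\ell$ has reactance $x_\ell>0$. For $u\in\mathbb R^N$, set $u_0=0$ and let $\Delta_\ell u$ be the difference of $u$ across $\ell$. The reduced Laplacian $B$ is defined by $u^\top Bp=\sum_\ell \Delta_\ell u\,\Delta_\ell p/x_\ell$, and $X=B^{-1}$.

The linearized model in [1] is $Bv=q+w$, where $q$ is the VAR input and $w$ is the unknown operating condition. For a target profile $\mu$, the voltage mismatch is
$$e=v-\mu=Xq+d,\qquad d=Xw-\mu .$$
The input lies in a compact box $\mathcal Q$. An interval of $\mathcal Q$ may be a single point, as for an inverter at full active power. The objective in [1] is $\frac12\|e\|_M^2=\frac12e^\top Me$, where $M=I+\gamma B$. We allow any importance factor $\gamma\ge0$ and write
$$\mathrm{OPT}=\min_{q\in\mathcal Q}\|Xq+d\|_M .$$

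The controller stores reactances $\hat x$ satisfying
$$|\ln(\hat x_\ell/x_\ell)|\le\delta\quad\text{for all }\ell. \tag{1}$$
These define $\hat B,\hat X,\hat M$. Substituting the voltage-based estimate of $w$ from [1, Sec. III-B] into the HVC updates gives
$$
\begin{aligned}
q_j^{k+1}&=\mathcal P_j\{q_j^k-\alpha_j(\gamma e_j^k-\lambda_j^k)\},\\
\lambda^{k+1}&=\lambda^k-\beta\hat B(\hat B\lambda^k+e^{k+1}).
\end{aligned}\tag{2}
$$
Here $e^k=Xq^k+d$ is measured, and $\mathcal P_j$ projects onto the limits of bus $j$. In [1], all $\alpha_j$ are equal. For any positive step-sizes, the equilibria are the points with $\lambda=-\hat Xe$, $q\in\mathcal Q$, and
$$F(q)^\top(q'-q)\ge0\quad\forall q'\in\mathcal Q,\qquad F(q):=(\gamma I+\hat X)(Xq+d). \tag{3}$$
The *approximation ratio* of HVC is the least $R$ such that $\|e\|_M\le R\cdot\mathrm{OPT}$ at every equilibrium, for every $d$.

For a set $Z$ of buses, let
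$$V_Z=\{u:(Bu)_j=0\text{ for all }j\notin Z\}.$$
These are the voltage changes that the inverters in $Z$ can produce. Define $\hat V_Z$ likewise from $\hat B$. Since $\gamma I+\hat X=\hat X\hat M$, the entries of $F(q)$ in $Z$ vanish exactly when $e$ is $\hat M$-orthogonal to $\hat V_Z$.

## III. Hybrid Voltage Control With Inexact Reactances

Let $\kappa\ge0$ be the least number such that
$$|\langle u,e\rangle_M|\le\kappa\|u\|_M\|e\|_M \tag{4}$$
for every $Z$, every $u\in V_Z$, and every $e$ that is $\hat M$-orthogonal to $\hat V_Z$. An exact model has $\kappa=0$. We bound $\kappa$ first by the depth and then by the number of buses.

### A. Equilibrium and Convergence Analysis

**Lemma 1.** *Under (1), $\kappa\le\tanh(2\delta D)$.*

*Proof.* Given $u\in V_Z$, we construct $\hat u\in\hat V_Z$ by rescaling its values and line flows. If $u$ changes sign strictly along a line, insert a node at its zero, dividing $x$ and $\hat x$ in the same proportion. Orient each line with $\Delta u\ne0$ as $i\to j$, where $|u_i|<|u_j|$.

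In order of increasing $|u|$, define numbers $r_j$ and $s_{ij}$ by
$$\frac1{s_{ij}}=\frac{u_i}{u_j}\frac1{r_i}+\Big(1-\frac{u_i}{u_j}\Big)\frac{\hat x_{ij}}{x_{ij}},$$
with $r_j$ the average of $s_{ij}$ over incoming lines, weighted by $|\Delta u|/x$. Set $r_j=1$ if there is no incoming line. By induction, all these numbers lie in $[\exp(-\delta),\exp\delta]$.

Because the network is a tree, there are positive weights with $\psi_0=1$ and
$$\psi_\ell=r_i\psi_i=s_{ij}\psi_j\quad\text{on each oriented line }\ell=(i\to j),$$
and with $\psi_\ell=\psi_i=\psi_j$ on the other lines. Put $\hat u_j=\psi_ju_j$. The definition of $s_{ij}$ gives
$$\Delta_\ell\hat u/\hat x_\ell=\psi_\ell\,\Delta_\ell u/x_\ell .$$
At node $j$, the total incoming and total outgoing flows are both multiplied by $r_j\psi_j$. Flow balance is therefore preserved wherever it held, so $\hat u\in\hat V_Z$.

The two halves of a divided line have the same weight. The node weights change by a factor of at most $\exp(2\delta)$ across an original line. Hence all weights lie in $[\exp(-a),\exp a]$, where $a=2\delta D$.

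For $e$ as in (4),
$$0=\langle\hat u,e\rangle_{\hat M}=\sum_j\psi_ju_je_j+\gamma\sum_\ell\psi_\ell\Delta_\ell u\,\Delta_\ell e/x_\ell .$$
Divide by $\cosh a$ and subtract from $\langle u,e\rangle_M$. Since $|1-\psi/\cosh a|\le\tanh a$, the Cauchy–Schwarz inequality finishes the proof. ∎

**Theorem 1.** *On a radial feeder satisfying (1), for any $\delta$, the HVC equilibrium exists and is unique, and*
$$R\le(1-\kappa^2)^{-1/2}\le\cosh(2\delta D). \tag{5}$$
*If $0<\beta<2/\|\hat B\|^2$ and $\alpha_j=\varepsilon^j$ with $\varepsilon>0$ sufficiently small, then (2) converges to it geometrically from every initial state.*

*Proof.* We treat uniqueness, the ratio, and convergence in turn.

*Uniqueness.* Let $J=(\gamma I+\hat X)X$. A null vector of $J_{ZZ}$ would give a nonzero $u\in V_Z$ that is $\hat M$-orthogonal to $\hat V_Z$, contradicting $\kappa<1$. Thus no principal minor of $J$ vanishes for any positive $\hat x$. All are positive at $\hat x=x$, so by continuity they are always positive.

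A solution of (3) exists by Brouwer's theorem. The difference $z$ of two solutions satisfies $z_j(Jz)_j\le0$ for all $j$. For a matrix with positive principal minors, this forces $z=0$ [9]. Each of the finitely many saturation patterns defines a polyhedral piece of the solution graph. The solution is therefore continuous and piecewise affine in $d$.

*Ratio.* Let $q^\star$ be optimal, with mismatch $e^\star$. Follow the equilibrium for $d_t=-Xq^\star+te^\star$, $0\le t\le1$. Its mismatch at $t=0$ is zero. On each affine piece there is a set $Z$ on which $F$ vanishes and outside which $q$ is constant. Thus $\dot e=e^\star+u$ with $u\in V_Z$, and $\dot e$ is $\hat M$-orthogonal to $\hat V_Z$. By (4),
$$\|e^\star\|_M^2=\|\dot e-u\|_M^2\ge(1-\kappa^2)\|\dot e\|_M^2 .$$
Integration gives (5).

*Convergence.* We use graded gains, an idea of Fisher and Fuller [10]. Below, $c_0$ and $C_0$ denote positive constants independent of $\varepsilon$, $d$, and the state. For $\xi=\lambda+\hat Xe$, the updates read
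$$q_j^+=\mathcal P_j\{q_j-\alpha_j(F_j(q)-\xi_j)\},\qquad \xi^+=(I-\beta\hat B^2)\big(\xi+\hat XX(q^+-q)\big).$$
Let $S^j(q)$ solve the equilibrium conditions in coordinates $1,\dots,j$, with the other coordinates of $q$ held fixed. By the uniqueness argument, this is a well-defined Lipschitz function of $q_{j+1},\dots,q_N$. Put $r_j=|q_j-S^j(q)_j|$ and $r_0=\|\xi\|$. Then $S^0(q)=q$ and $\|S^j(q)-S^{j-1}(q)\|\le C_0r_j$.

As a function of $q_j$, the quantity $F_j(S^{j-1}(q))$ is piecewise affine. Its slopes are ratios of principal minors of $J$, so they lie in $[c_0,C_0]$. For small $\varepsilon$, the step $\mathcal P_j\{q_j-\alpha_jF_j(S^{j-1}(q))\}$ therefore moves $q_j$ toward $S^j(q)_j$, without overshoot, by a distance $\sigma_j\ge c_0\alpha_jr_j$.

Set $\sigma_0=(1-\|I-\beta\hat B^2\|)r_0$. The actual step differs from the one above by at most $C_0\alpha_j\sum_{i<j}r_i$, which is $O(\varepsilon\sum_i\sigma_i)$. After enlarging $C_0$, we obtain for $0\le j\le N$
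$$r_j^+\le r_j-\sigma_j+C_0\sum_{i>j}\sigma_i+C_0\varepsilon\sum_i\sigma_i .$$
Let $A=1+4C_0$ and $W=\sum_jA^jr_j$. For small $\varepsilon$,
$$W^+\le W-\tfrac12\sum_jA^j\sigma_j\le(1-c_0\varepsilon^N/2)W .$$
Since $S^N(q)$ is the equilibrium input, convergence follows. ∎

These step-sizes are far too small for practical use. Their purpose is to show that a distributed controller reaches the equilibrium. The ratio bounds apply to every convergent tuning of (2).

**Remark 1.** (Monotonicity) Monotonicity in the Euclidean inner product can fail already at $\delta=O(1/N)$. Take $\gamma=0$ and a path with even $N$ and unit reactances. Let $q=B(2,0,2,0,\dots)^\top$ and $\hat x_j=1+(-1)^j\epsilon$. Then $q^\top Jq=2N-\epsilon N^2$, which is negative for $\epsilon>2/N$.

### B. Cube-Root Performance Guarantee

The sensitivity of $V_Z$ to the reactances is governed by
$$\Gamma(u,p)=\sum_\ell|\Delta_\ell u|\,|\Delta_\ell p|/x_\ell .$$
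Entropy estimates for sums of this kind appear in the study of electrical flow localization [11]. The following inequality is the main step of our analysis.

**Lemma 2.** *On a radial feeder, if $u\in V_Z$ and $e$ is $M$-orthogonal to $V_Z$, then*
$$\Gamma(u,XMe)\le11N^{1/3}\|u\|_M\|e\|_M .$$

*Proof.* Normalize $\|u\|_M=\|e\|_M=1$. Orthogonality means that $XMe$ vanishes on $Z$. Let $\chi\in V_Z$ agree with $e$ on $Z$. Then $\chi$ and $e-\chi$ are $B$-orthogonal, so each has $B$-norm at most $\|e\|_B$. Put
$$p=XMe-\gamma(e-\chi).$$
This vector vanishes on $Z$ and satisfies $Bp=e+\gamma B\chi$. By Cauchy–Schwarz, $\Gamma(u,\gamma(e-\chi))\le1$. It suffices to prove $\Gamma(u,p)\le10N^{1/3}$.

*Step 1: Decomposition into cells.* Regard $e_j$ as a charge at bus $j$, and enlarge the tree in two ways.

- Where $p$ changes sign strictly along a line, insert an uncharged node at its zero. Interpolate $u$ and $\chi$ linearly.
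- Where $p_je_j<0$, attach a leaf to $j$ by a line of reactance $|p_j/e_j|$, and move the charge $e_j$ to it. At the leaf, set $p=0$, $u=u_j$, and $\chi=\chi_j$.

Neither operation changes $\Gamma(u,p)$. With $\mathcal L$ the new reduced Laplacian and $y$ the new charge vector,
$$\mathcal Lp=y+\gamma\mathcal L\chi. \tag{6}$$
Wherever $p_j\neq0$, both $u$ and $\chi$ are harmonic (their Laplacians vanish), and $y_jp_j\ge0$.

A *cell* $C$ is a connected component of the nodes with $p\ne0$. It consists of original buses, and $p$ has one sign on it. Let $\partial C$ be the set of adjacent nodes. The member of $\partial C$ nearest the root is its *top*. Let $\mathcal T_C$ consist of the line from the top into $C$ and everything below that line.

For $z\in\partial C$, let $H_z$ be harmonic on $C$, equal to one at $z$ and zero on the rest of $\partial C$. For $i\in C$, let $G_i$ be the potential of a unit charge at $i$ with $\partial C$ grounded. On $C\cup\partial C$,
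$$u=\sum_zu_zH_z,\qquad p=\sum_iy_iG_i,\qquad \sum_zH_z=1. \tag{7}$$

Finally, define a measure $\nu$. The node carrying $e_j$ has mass $(u_j^2+e_j^2)/2$, and each line has mass $\gamma((\Delta u)^2+(\Delta\chi)^2)/(2x)$. The total mass is at most one.

*Step 2: A bound for each cell.* We claim
$$\sum_{i\in C}|y_i|\sum_{z\in\partial C}H_z(i)|u_z|\le2\nu(\mathcal T_C). \tag{8}$$
By changing the sign of $u$ or of $(p,y,\chi)$, assume $u\ge0$ at the top and $y\ge0$ on $C$. Define $f=\sum_{z:u_z<0}u_zH_z$ on $C$. Set $f=u$ on the subtrees rooted at those boundary nodes $z$, and $f=0$ elsewhere.

Then $f$ is harmonic wherever $p\ne0$. By (6),
$$0=p^\top\mathcal Lf=f^\top y+\gamma f^\top\mathcal L\chi .$$
On the lines meeting $C$, the Dirichlet principle bounds the energy $\sum(\Delta f)^2/x$ by that of $\min(u,0)$, hence by that of $u$. On other lines, $\Delta f$ is $\Delta u$ or zero. Since $f$ is supported in $\mathcal T_C$,
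$$\sum_{i\in C}y_i|f_i|=\sum_{j\notin C}f_jy_j+\gamma f^\top\mathcal L\chi\le\nu(\mathcal T_C)-\nu(C),$$
where $\nu(C)$ counts nodes only. Also $\sum_{i\in C}y_iu_i\le\nu(C)$. The identity $\sum_zH_z(i)|u_z|=u_i+2|f_i|$ now proves (8).

*Step 3: A bound for each pair.* Let $z'$ be the neighbor of $z$ in $C$. Summing over the lines meeting $C$, we claim
$$\Gamma(H_z,G_i)\le2H_z(i)\Big(1+\ln\frac{H_z(z')}{H_z(i)}\Big). \tag{9}$$
Write $H=H_z$ and $G=G_i$. The signed sum $\sum\Delta H\Delta G/x$ is zero. On each branch off the path from $i$ to $z$, the functions $H$ and $G$ are nonnegative multiples of one function, so these terms are nonnegative. Along the path, $H$ is nondecreasing and $G$ is nonincreasing, by the maximum principle. Thus $\Gamma(H,G)$ is twice its contribution from the path.

For a path line from $a$ to $b$, Green's identity on the side containing $i$ gives
$$H(i)=\frac{G(a)H(b)-H(a)G(b)}{x_{ab}}\ge H(b)\frac{G(a)-G(b)}{x_{ab}} .$$
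This line therefore contributes at most $H(i)(1-H(a)/H(b))$. Bound the last line by $H(i)$ and each other line by $H(i)\ln(H(b)/H(a))$. The sum telescopes to (9).

*Step 4: Grouping boundary nodes.* Discard boundary nodes with $u_z=0$. Assign each remaining $z$ an original bus $o$, its *owner*, with $|u_z|\le|u_o|$. An original bus owns itself and its added leaf. An inserted node is owned by an endpoint of its line with the larger $|u|$.

Partition the remaining boundary of each cell into blocks. The top forms its own block, and the other nodes are grouped by owner. For a block $A$ with owner $o$, put
$$\pi_{iA}=\sum_{z\in A}H_z(i),\qquad a_{iA}=\sum_{z\in A}H_z(i)|u_z|\le\pi_{iA}|u_o|,\qquad \Lambda_{iA}=1-\ln\pi_{iA}.$$
If $A$ has several nodes, the absence of cycles forces them all to be neighbors of $o\in C$. The ratio $H_z(o)/H_z(i)$ is then the same for all $z\in A$. Thus $H_z(z')/H_z(i)\le1/\pi_{iA}$ for every block. By (7) and (9),
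$$\Gamma(u,p)\le2\sum_{(i,A)}|y_i|\,a_{iA}\Lambda_{iA}. \tag{10}$$

Divide the pairs $(i,A)$ into two families of groups. Call $\sum|y_i|a_{iA}$ the *weight* of a group.

- For each cell, group its pairs with non-top blocks. The weight is at most 2 by (8). A bus $o$ is an owner in at most two such groups, namely those of the cells containing $o$ and its original parent.
- For each bus $o$, group all pairs whose block is a top owned by $o$. The cells involved begin at $o$ or at distinct children of $o$. Apart from at most one cell, their sets $\mathcal T_C$ are disjoint. The weight is at most 4 by (8).

*Step 5: Summation.* Consider a group of weight $W$, with set $S$ of buses $i$ and set $O$ of owners. We have $\pi(1-\ln\pi)^3\le3.66$ on $(0,1]$ and $\sum_A\pi_{iA}\le1$. For each $i$, Cauchy–Schwarz therefore gives $\sum_Aa_{iA}\Lambda_{iA}^{3/2}\le\sqrt{3.66}\,\|u_O\|$. By Hölder's inequality, the sum over the group satisfies
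$$\sum|y_i|a_{iA}\Lambda_{iA}\le W^{1/3}\Big(\sum|y_i|a_{iA}\Lambda_{iA}^{3/2}\Big)^{2/3}\le\big(3.66\,W\,|S|\,\|y_S\|^2\|u_O\|^2\big)^{1/3}.$$
Within either family, $\sum|S|\le N$, $\sum\|y_S\|^2\le1$, and $\sum W\|u_O\|^2\le4$. A second use of Hölder's inequality bounds each family by $(14.64N)^{1/3}$. By (10), $\Gamma(u,p)\le4(14.64N)^{1/3}<10N^{1/3}$. ∎

**Theorem 2.** *On a radial feeder satisfying (1) with $\delta N^{1/3}\le1/20$, for all VAR limits and all $\gamma\ge0$, HVC has*
$$R\le1+175\,\delta^2N^{2/3}.$$

*Proof.* Interpolate the reactances by $x_\ell(s)=x_\ell\exp(s\theta_\ell)$, where $|\theta_\ell|\le\delta$ and $x(1)=\hat x$. Fix $q$ supported on $Z$ and let $u=X(s)q$, so that $\dot u=-X(s)\dot B(s)u$. For $y$ that is $M(s)$-orthogonal to $V_Z(s)$, put $p=X(s)M(s)y$. Then
$$\langle\dot u,y\rangle_{M(s)}=\sum_\ell\theta_\ell\,\Delta_\ell u\,\Delta_\ell p/x_\ell(s)\le\delta\,\Gamma(u,p).$$
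The matrices $M(s)$ are within a factor $\exp\delta$ of one another as quadratic forms. Lemma 2 thus gives
$$\operatorname{dist}_{\hat M}(\dot u,V_Z(s))\le b\,\|u\|_{\hat M},\qquad b=11\delta\exp(\delta)N^{1/3}.$$

Let $\Pi(s)$ be the $\hat M$-orthogonal projector onto $V_Z(s)$. Differentiating $\Pi u=u$ yields $\dot\Pi u=(I-\Pi)\dot u$. The operator $\dot\Pi$ is self-adjoint and maps $V_Z(s)$ and its orthogonal complement into each other. Hence $\|\dot\Pi\|_{\hat M}\le b$.

For $e$ as in (4), $\Pi(1)e=0$, so $\|\Pi(0)e\|_{\hat M}\le b\|e\|_{\hat M}$. Moreover,
$$|\langle u,e\rangle_M-\langle u,e\rangle_{\hat M}|\le(\exp\delta-1)\|u\|_M\|e\|_M .$$
Since $\delta\le1/20$, it follows that $\kappa\le b\exp\delta+\exp\delta-1\le13.2\,\delta N^{1/3}$. In particular $\kappa^2<1/2$, and (5) gives $R\le1+\kappa^2$. ∎

## IV. Worst-Case Feeders

One family of radial feeders serves for both lower bounds. Let $0<\delta\le1$ and put
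$$\rho=\exp(-\delta),\qquad \phi=\frac1{1+\rho},\qquad \tau=\phi(1-\rho)=\tanh(\delta/2)\in[0.46\delta,\delta/2].$$

The trunk has $K$ segments, numbered $0,\dots,K-1$. Segment $k$ runs from bus $z_k$ through a hub to bus $z_{k+1}$, with $z_0=0$. Each hub has $m-1$ leaves, attached by lines of reactance $x_*$. The buses in $Z=\{z_1,\dots,z_K\}$ have limits $[-1,1]$, and all others have $q_j=0$. There are $K(m+1)$ buses. Any larger size is obtained by attaching idle buses with zero mismatch to the substation.

A segment is *forward* if its two reactances are $(\phi x_*,\rho\phi x_*)$, and *reversed* if they are interchanged. The stored model has every segment reversed. Every orientation of the true segments then satisfies (1).

Write $(a,c)$ for the vector with value $(-1)^ka_k$ at $z_k$ and value $(-1)^kc_k$ on hub $k$ and its leaves. Here $a_0=0$, and the squared Euclidean norm is $\|a\|^2+m\|c\|^2$. The space $V_Z$ consists of the vectors $(a,c)$ with
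$$
c_k=\begin{cases}(T_+a)_k:=\phi(\rho a_k-a_{k+1})&\text{on forward segments},\\ (T_-a)_k:=\phi(a_k-\rho a_{k+1})&\text{on reversed segments}.\end{cases}
$$
Let $V^+$ and $V^-$ denote the all-forward and all-reversed spaces.

### A. A Lower Bound for Arbitrary Time-Invariant Controllers

Consider a time-invariant controller designed with knowledge of the topology, $\hat x$, $\mathcal Q$, $\gamma$, and $\delta$. It may read every voltage and have any internal state. Let $\mathcal R$ be the set of pairs $(q,e)$ for which some internal state is stationary under the measurement $e$ and outputs $q\in\mathcal Q$.

Call the controller *$R$-competitive* if, for every $x$ satisfying (1) and every $d$, some pair in $\mathcal R$ satisfies $e=Xq+d$, and all such pairs have $\|e\|_M\le R\cdot\mathrm{OPT}$. Theorems 1 and 2 show that HVC is competitive in this sense.

The obstacle is that constant measurements cannot distinguish two plants, as in closed-loop identification [12]. Stored estimates do not remove it, since they may be out of date. Controllers that probe forever are outside this definition, as are guarantees that hold only from a prescribed initial state.

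**Theorem 3.** *There is an absolute constant $c_0>0$ such that, for all $N\ge2$, $0<\delta\le1$, and $\gamma\ge0$, there is an $N$-bus radial feeder model on which every $R$-competitive controller has*
$$R\ge1+c_0\min\{\delta^2N^{2/3},\ (\delta^3N)^{1/4}\}.$$

*Proof.* Taking $x_*$ large makes $\|\cdot\|_M$ arbitrarily close to the Euclidean norm. The bounds below do not depend on $x_*$, so it suffices to treat $\gamma=0$.

For every $d$, there is $e\in d+V^+$ such that
$$\|e\|\le R\operatorname{dist}(e,V_Z)\quad\text{for every orientation of the segments}. \tag{11}$$
To see this, take an equilibrium $(q,e)$ on the all-forward plant with disturbance $\epsilon d$. The input zero is feasible, so $e$ and $q$ are $O(\epsilon)$. The same pair is an equilibrium on any other plant $X'$, with disturbance $e-X'q$. For small $\epsilon$, the input that removes the projection of $e$ onto that plant's $V_Z$ is feasible. Competitiveness and rescaling give (11).

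*Small errors.* Take $K=\lfloor\min\{(N/2)^{1/3},1/\delta\}\rfloor$ and $m=K^2$. With $\eta_k=K-k$ and $a_k=k$, set
$$y=(-mT_+^\top\eta,\ \eta)\perp V^+,\qquad u=(a,T_-a)\in V^- .$$
Since $\delta K\le1$, the entries of $T_+^\top\eta$ and $T_-a$ have magnitude at most 2 and 1, respectively. Thus $\|y\|^2\le5K^5$ and $\|u\|^2\le2K^3$. Also,
$$\langle y,u\rangle=m\tau\sum_{k=0}^{K-1}(K-k)(2k+1)\ge\tau K^5/3 .$$
Hence $\cos\angle(y,u)\ge\tau K/10$.

Apply (11) with $d=y$, and let $\vartheta=\arccos(1/R)$. On the all-forward plant it gives $\angle(e,y)\le\vartheta$. On the all-reversed plant it gives $\angle(e,u)\ge\pi/2-\vartheta$. Therefore $\cos\angle(y,u)\le2\vartheta$, and
$$R\ge1+\vartheta^2/2\ge1+\tfrac18\cos^2\angle(y,u). \tag{12}$$
This proves $R\ge1+\Omega(\min\{\delta^2N^{2/3},1\})$.

*Large errors.* Let $r=(\tau^3N/18)^{1/4}$. We show that $R\ge r/21$, and may assume $r\ge1$. Take $m=\lceil r^2/\tau^2\rceil$, $L=\lceil r^2/\tau\rceil$, and $K=3L$, so that $K(m+1)\le N$.

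Apply (11) with $d=(\bar a,0)$, where $\bar a_k=\rho^{K-k}$ for $k\ge1$. We obtain $e=(\bar a+a,c)\ne0$ with $c=T_+a$. Scale all these vectors so that $\|e\|=1$. Define $b_K=0$ and $b_k=\rho b_{k+1}+c_k/\phi$ for $1\le k<K$.

Both $a$ and $b$ are convolutions of $c$ with a geometric sequence, so
$$\|a\|,\ \|b\|\le\|c\|/\tau\le1/r .$$
It follows that $\|\bar a\|\le2$. The entries of $\bar a$ with $k\le2L$ have norm at most $2\rho^L\le2/r$. By averaging, some $i\in[L,2L)$ has
$$s:=\bar a_i+b_i-a_i,\qquad s^2\le\frac{16}{r^2L}\le\frac{16\tau}{r^4}.$$

Make the segments $k<i$ forward and the others reversed. Let $n=\lceil1/\tau\rceil\le L$ and $\omega_k=\max\{0,1-(i-k)/n\}$ for $k\le i$. Let $u=(a',c')$ be the element of this plant's $V_Z$ with
$$a'_k=a_k+s\omega_k\quad(k\le i),\qquad a'_k=\bar a_k+b_k\quad(k\ge i).$$
The two formulas agree at $i$. We have $c'_k=c_k$ for $k\ge i$ and $c'_k=c_k+s(T_+\omega)_k$ for $k<i$.

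At most $n$ entries of $T_+\omega$ are nonzero, and each has magnitude at most $2\tau$. The ramp $(\omega,T_+\omega)$ therefore has squared norm at most $n(1+4m\tau^2)\le18r^2/\tau$. Consequently,
$$\|e-u\|\le\frac2r+\|a-b\|+|s|\sqrt{18r^2/\tau}\le\frac{21}r .$$
By (11), $R\ge r/21$. The two cases together prove the theorem. ∎

**Remark 2.** (Meshed networks) A single loop invalidates the cube-root guarantee. Join two inverter buses, one adjacent to the substation, by two parallel hub segments, so that $N=2m+2$. In the stored model, let the four loop reactances be equal. List the two inverter values first and the two hub values last, with leaves equal to their hubs. Then $y=(0,0;1,-1)$ is orthogonal to $\hat V_Z$. Multiplying the loop reactances by suitable factors $\exp(\pm\delta/2)$ puts $u=(1,-1;\tau,-\tau)$ in $V_Z$. For $\gamma=0$, the argument for (12) gives
$$R\ge1+\frac{m\tau^2}{8(1+m\tau^2)} .$$
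Thus $R\to1$ requires $\delta=o(N^{-1/2})$.

### B. Exponential Loss of the HVC Design

Beyond the threshold, HVC can lose much more than Theorem 3 requires.

**Theorem 4.** *Let $0<\delta\le1$, $\gamma\ge0$, $x_*>0$, and $K\ge2$. Put $g=\gamma/x_*$ and $m=\lceil64(1+4g)/\delta^2\rceil$. On the all-forward feeder with the all-reversed stored model, where $N=K(m+1)$ and $D=2K$, HVC has*
$$R\ge\frac{\exp(\delta D/4)}{5N}-1\ge\frac1{5N}\exp\Big(\frac{\delta^3N}{132(1+4g)}\Big)-1 .$$
*The same loss occurs relative to the input $q=0$.*

*Proof.* We find $u\in V^+$ that is almost $\hat M$-orthogonal to $V^-$. The mechanism is the exponential ill-conditioning of Toeplitz matrices with nonzero winding number [13]. For $u=(a,T_+a)$ and $\hat u=(\hat a,T_-\hat a)$,
$$\langle\hat u,u\rangle_{\hat M}=\hat a^\top a+m(T_-\hat a)^\top T_+a+g\sum_{k=0}^{K-1}(\hat a_k+\hat a_{k+1})(a_k+a_{k+1}).$$
Let $\zeta=m\phi^2$. Setting the coefficients of $\hat a_1,\dots,\hat a_{K-1}$ to zero gives a recurrence for $a$ with characteristic polynomial
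$$P(t)=\zeta(t-\rho)^2-t-g(1+t)^2 .$$

Since $\phi(\sqrt\rho-\rho)\ge\delta/8$ and $\rho\ge1/4$, we have $\zeta\rho^2\ge\zeta(\sqrt\rho-\rho)^2\ge1+4g$. Hence $P(0)>0$, $P(\rho)<0$, and $P(\sqrt\rho)>0$. The roots satisfy $0<t_2<t_1<\sqrt\rho$. Choose
$$a_k=\frac{t_1^k-t_2^k}{t_1-t_2}.$$
Then $a_0=0$, $a_1=1$, and $0\le a_k\le k\rho^{(k-1)/2}$. Only the coefficient of $\hat a_K$ remains, and it equals
$$E=(1+\zeta\rho+g)a_K-(\zeta\rho^2-g)a_{K-1}.$$
Both factors in parentheses lie in $[0,m]$, so $|E|\le N\rho^{(K-2)/2}$.

Let $-d$ be the $\hat M$-orthogonal projection of $u$ onto $V^-$. Since $|\hat a_K|\le\|\hat u\|_{\hat M}$, we have $\|d\|_{\hat M}\le|E|$. Thus
$$\|d\|_M\le5N\exp(-\delta K/2),\qquad \|u\|_M\ge1 .$$
Scale $u$ and $d$ together so that $q=Bu$ is feasible. Its mismatch $e=u+d$ is $\hat M$-orthogonal to $V^-$, so $q$ is the unique solution of (3). The input zero has mismatch $d$, and $\|e\|_M/\|d\|_M\ge\|u\|_M/\|d\|_M-1$. This proves the first inequality. The second follows from $m+1\le66(1+4g)/\delta^2$. ∎

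The exponent $\delta D$ in Theorem 1 is therefore correct up to a constant factor on deep feeders. All reactances in the example lie in $[x_*/4,x_*]$, so the loss does not come from extreme line parameters.

**Remark 3.** (A concrete instance) The constants in Theorem 4 are conservative. Take $\gamma=0$, $\rho=1/2$, and $m=54$. The roots are $2/3$ and $3/8$, the vector $u$ has norm at least 5, and
$$E=\tfrac{24}7\big(4(2/3)^K+3(3/8)^K\big).$$
For $K=18$, this gives $E<0.0093$. On this 990-bus feeder, reactances wrong by a factor of two make the HVC mismatch more than 500 times the uncontrolled mismatch.

## V. Conclusions

In the linearized radial model, the worst-case steady-state ratio of HVC tends to one exactly when the relative reactance errors are $o(N^{-1/3})$. In that range its excess mismatch has order $\delta^2N^{2/3}$, and no time-invariant controller judged by its worst equilibrium improves the order. Beyond that range, voltage feedback alone does not protect the design, whose loss can be exponential.

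Several questions remain open. Convergence under model error was proved only for graded step-sizes, not for the common step-size of [1]. For $\delta\gg N^{-1/3}$, we have no upper bound matching $(\delta^3N)^{1/4}$ for general controllers, or matching the exponent $\delta^3N$ for HVC. Extensions to the ac and multi-phase models are also left for future work.
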